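# The Price of Vanishing Ergodic-Risk: The Input-Dependent Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ergodic-risk measures the part of a quadratic functional of the state and input that cannot be predicted one step ahead. For noise with a density, it has a positive floor if the policy is linear or if the functional ignores the input. We ask how far it can be lowered otherwise, and at what Linear Quadratic Regulator (LQR) cost. We show that the floor disappears. Rescalings of a single stationary Markov policy drive the risk to zero for every noise law with a finite fourth moment. They also match the entire cost–risk frontier of all causal policies, up to factors independent of the noise. We then find the exact asymptotic cost of a risk budget $\beta\to0$. It is $\kappa\log(1/\beta)$ for Gaussian noise and a constant times $\beta^{-2/(\alpha-4)}$ for Student's $t$-noise with $\alpha>4$ degrees of freedom. In both cases the constant is given by an optimization over periodic orbits of the noise-free plant.

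***Index Terms:*** *Ergodic-risk; Risk-constrained LQR; Nonlinear Markov Policies; Heavy-tailed Noise; Periodic Orbits*

## I. Introduction

A risk constraint is useful only if the designer knows which budgets can be met and what a controller will do to meet them. This matters most for variance-type criteria, which reward a cost for being predictable whether or not it is small.

In linear quadratic control, Tsiamis et al. [3], [4] constrain the predictive variance of the state penalty and obtain affine optimal policies. The affine structure persists over an infinite horizon [5] and for penalties that couple several past states [6]. The ergodic-risk criterion of Talebi and Li [1], [2] also lets the risk functional depend on the input. In [1], this risk is computed for linear policies. Strong duality is then established when the input term is absent and the budget is large enough for Slater's condition.

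The input term gives the controller a new option. The input is chosen after the current noise is seen, so its magnitude can offset the surprise in the state penalty. The limits of this option do not appear to have been studied.

This paper asks which risk budgets are feasible once linearity is dropped, and what small budgets cost (Section II). We prove that every positive budget is feasible among stationary Markov policies, the class in which [1] first poses its problem. For every noise law, a truncated fourth moment determines the optimal trade-off up to constants (Section III). For polynomial and exponential-type tails, we obtain the exact asymptotic cost over all causal policies (Section IV-C), with closed forms in examples (Section IV-D).

Finally, several ideas have precedents. That giving up performance can improve a mean–variance objective is known in decision processes [7] and portfolio theory [8]. Our Markov policy signals through the state, as in Witsenhausen's example [9], and uses $n+1$ shifted grids, a device from dimension theory [10]. The sharp converse uses occupation measures [11] and their approximation by closed orbits, in the spirit of [12].

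## II. Ergodic-Risk and Problem Setup

Consider the system
$$X_{t+1}=AX_t+BU_t+w_{t+1},\qquad X_t\in\mathbb R^n,\quad U_t\in\mathbb R^m. \tag{1}$$
Here $w_t$ stands for $HW_t$ in [1], and $w$ denotes a generic copy. Let $\mathcal F_t=\sigma(X_0,\dots,X_t)$. An input $U$ is *admissible* if each $U_t$ is square-integrable and $\mathcal F_t$-measurable. It is *stationary Markov* if $U_t=\pi(X_t)$ for a Borel map $\pi$.

The stage cost is $\ell(x,u)=x^\top Qx+u^\top Ru$. The risk functional is
$$g(x,u)=q(x)+r(u),\qquad q(x)=x^\top Q^cx,\qquad r(u)=u^\top R^cu.$$

**Assumption 1.** The $w_t$ are i.i.d., centered and independent of $X_0$. Also $0<\mathbb E|w|^4<\infty$ and $\mathbb E|X_0|^4<\infty$.

**Assumption 2.** The pair $(A,B)$ is stabilizable and $B\ne0$. Also $Q,R,Q^c\succ0$, $R^c\succeq0$ and $R^c\neq0$.

Following [1], put $C_t=g(X_t,U_t)-\mathbb E[g(X_t,U_t)\mid\mathcal F_{t-1}]$. Define
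$$J(U)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\ell(X_t,U_t),\qquad \gamma^2(U)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,C_t^2 .$$
For a stabilizing linear policy, $\gamma^2$ is the asymptotic conditional variance $\gamma_N^2$ of [1].

**Problem.** Determine the behavior as $\beta\to0$ of
$$J^*(\beta)=\inf\{J(U): U\text{ admissible},\ \gamma^2(U)\le\beta\},$$
and of the same infimum $J^*_{\rm M}(\beta)$ over stationary Markov policies.

For comparison, suppose that $W_t$ has a density. Variance is then a positive definite form on quadratic polynomials in $W_t$, modulo constants. If the policy is affine, or if $R^c=0$, then given $\mathcal F_{t-1}$ the variable $g(X_t,U_t)$ is such a polynomial. Its leading matrix dominates $H^\top Q^cH\ne0$. In those settings, small budgets are therefore infeasible.

### A. The Input as a Reserve

Let $Z_t=AX_{t-1}+BU_{t-1}$ be the predicted state, and set
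$$s_t=\mathbb E[g(X_t,U_t)\mid\mathcal F_{t-1}]-q(Z_t)=\mathbb E\,q(w)+\mathbb E[r(U_t)\mid \mathcal F_{t-1}]\ge0.$$
For $z\in\mathbb R^n$ and $s\ge0$, define
$$h(z,s;w)=q(w)+2z^\top Q^cw-s,\qquad \Phi(z,s)=\mathbb E\,h(z,s;w)_+^2.$$
Since $r\ge0$ and $w_t$ is independent of $\mathcal F_{t-1}$,
$$C_t=h(Z_t,s_t;w_t)+r(U_t),\qquad \mathbb E\,C_t^2\ge\mathbb E\,\Phi(Z_t,s_t). \tag{2}$$
Thus $s_t$ acts as a reserve. By lowering $r(U_t)$, the controller can absorb a rise in $q$ of at most $s_t$.

We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on $(A,B,Q,R,Q^c,R^c)$. Fix a stabilizing gain $K$, a number $\theta\in(0,1)$, and a norm with $\|x\|\le|x|$ and $\|A_Kx\|\le\theta\|x\|$, where $A_K=A+BK$.

## III. Vanishing Ergodic-Risk under Markov Policies

A Markov policy has low risk if $x\mapsto g(x,\pi(x))$ is constant near the predicted state. A single constant does not always suffice. For $x^+=ax+u$ and $g=u^2$, it leaves only two inputs. These cannot keep a set of finite positive length invariant when $|a|>2$, by the volume argument behind data-rate theorems [13]. With several constants, the state must stay away from the boundaries between them, even though the dynamics may expand distances.

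The next lemma shows that this can always be arranged. Its proof needs only $Q^c\succeq0$.

**Lemma 3.** *Under Assumption 2, there are a compact neighborhood $\mathcal T$ of the origin, a bounded Borel map $\pi:\mathcal T\to\mathbb R^m$, and $\delta>0$ with the following property. For every $x\in\mathcal T$, the closed ball of radius $\delta$ about $Ax+B\pi(x)$ lies in $\mathcal T$, and $y\mapsto g(y,\pi(y))$ is constant on that ball.*

*Proof.* The functional $g$ does not see the sign of the input. We use signs to send the state to one of $n+1$ grids, chosen so that it lands strictly inside a cell. Each cell then has its own route back.

Let $\mathcal V\neq\{0\}$ be the reachable subspace. Write $x=x'+x''$, with $x'\in\mathcal V$ and $x''$ in a fixed complement. Without noise, $x''$ evolves autonomously. By stabilizability, it contracts strictly in some norm $|\cdot|_*$.

A *path* is a finite noise-free trajectory in $\mathcal V$. It is *active* if all its inputs satisfy $r(u)>0$. For a pair $(y,v)$ with $r(v)>0$, and $x$ near $y$, put
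$$u_{y,v}(x)=v\sqrt{\frac{g(y,v)-q(x)}{r(v)}},\qquad f_{y,v}(x)=Ax+Bu_{y,v}(x).$$
These maps are smooth in $(y,v,x)$. They satisfy $f_{y,v}(y)=Ay+Bv$ and $g(x,u_{y,\pm v}(x))=g(y,v)$.

*Step 1: A skeleton.* Choose $\hat u$ with $B\hat u\ne0$ and $r(\hat u)>0$. Starting at $0$, apply $n$ positive multiples of $\hat u$. Call this path the *stem* and its endpoint $o$. From $o$, grow a binary tree of depth $n$ in which a node $y$ has children $Ay\pm a_yB\hat u$. Choosing the multiples successively large enough makes all nodes of the stem and tree distinct. Since $2^n\ge n+1$, we can select leaves $y_0,\dots,y_n$.

The paths of length $2n+1$ from $y_j$ to $o$ form a nonempty affine space $\mathcal P_j$. We claim that, for any finite set $E$, a dense set of these paths are active and have interior states $x_1,\dots,x_{2n}$ that are distinct and outside $E$. It suffices to show that none of the affine conditions $R^cu_t=0$, $x_t=e$ with $e\in E$, or $x_s=x_t$ with $s<t$, holds identically on $\mathcal P_j$.

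The inputs $u_0,\dots,u_n$ can be chosen freely, because the last $n$ inputs can steer to $o$. One may also reach $0$ in $n+1$ steps and then follow the stem. This handles the first condition.

For the other two, apply $\hat u$ at $0$, steer back, and stop at the first return. This gives a loop with $d$ interior states, all nonzero, where $1\le d\le n$. Adding a shifted copy of it to a path changes exactly the states in a chosen window of $d$ consecutive times in $\{1,\dots,2n\}$. Every $t$ lies in such a window. For $s<t$, some window contains exactly one of the two: take the one ending at $\max(s,d)$ if $t>d$, and the one starting at $t$ otherwise. The claim follows.

*Step 2: Return routes.* Fix an active $P_j\in\mathcal P_j$. Take $P\in\mathcal P_j$ near $P_j$ and $a\in\mathbb R^n$ near $y_j$. Let $P[a]$ be the trajectory from $a$ whose inputs are those of $P$ plus a fixed linear function of $a-y_j$. By reachability, we can choose this function so that the final state has $\mathcal V$-component $o$.

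Let $\Gamma_{P,a}$ be the composition of the maps $f_{y,v}$ along $P[a]$. It is smooth in $(P,a,x)$, and $\Gamma_{P,a}(a)'=o$. Hence there is $\Lambda>0$ such that
$$|\Gamma_{P,a}(x)'-o|\le\Lambda|x-a| \tag{3}$$
on a fixed product neighborhood of each $(P_j,y_j,y_j)$.

Let $F_j$ be the composition of the maps $f_{y,\pm a_y\hat u}$ along the tree from $o$ to $y_j$. For small $\epsilon>0$, put
$$D=\{x:|x'-o|\le\epsilon,\ |x''|_*\le\epsilon\},\qquad \eta=\frac{\epsilon}{\Lambda\sqrt n}.$$
The set $F_j(D)$ lies within $O(\epsilon)$ of $y_j$. It therefore meets at most $N$ cubes of any grid of side $\eta$, where $N$ is independent of $\epsilon$.

By Step 1, we can successively choose active paths $P_{j,1},\dots,P_{j,N}$ in the neighborhood where (3) holds, for every $j$, so that all their interior states differ from one another and from the nodes of the stem and tree. None of these points depends on $\epsilon$. Surround them by disjoint open balls, small enough that the associated maps $u_{y,v}$ are defined on a neighborhood of each closure. From now on, $\epsilon$ is sufficiently small relative to these choices.

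*Step 3: Grids.* Let $\mathcal G_j$ be the coordinate grid of side $\eta$, translated by $b_j\in\mathbb R^n$. Suppose that some $x\in D$ has $F_j(x)$ on a wall of $\mathcal G_j$ for every $j$. Then, for some coordinates $i_0,\dots,i_n$,
$$(b_{j,i_j})_{j=0}^n\in\big\{(F_j(x)_{i_j})_{j=0}^n:x\in D\big\}+\eta\mathbb Z^{n+1}.$$
The right side is null in $\mathbb R^{n+1}$, being a countable union of Lipschitz images of $D\subset\mathbb R^n$. We can thus choose the shifts so that every $x\in D$ has some $F_j(x)$ in an open cube of $\mathcal G_j$.

Define the following open sets, called *charts*, each with one or two attached pairs $(y,v)$:

- The ball about a stem node other than $o$ carries that node and its input.
- The ball about a non-leaf tree node $y$ carries $(y,\pm a_y\hat u)$.
- The $i$-th open cube of $\mathcal G_j$ that meets $F_j(D)$, with center $a$, carries the first pair of $P_{j,i}[a]$.
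- For each such cube, the balls about the interior states of $P_{j,i}$ carry the later pairs of $P_{j,i}[a]$.

The cubes lie in the balls about the leaves, so the charts are disjoint. The pairs of $P_{j,i}[a]$ are within $O(\epsilon)$ of those of $P_{j,i}$, so each attached map is defined on its chart. On each chart, the attached controls give one constant value of $g$.

Let $\Omega$ be the union of the charts. A *move* from $x\in\Omega$ is the application of a map $f_{y,v}$ attached to its chart.

From any $x\in D$, follow the tree to a suitable $F_j(x)$ and then follow the route of its cube. The intermediate states stay within $O(\epsilon)$ of their nominal positions, so these are $3n+1$ valid moves. By (3), the final $\mathcal V$-component is within $\epsilon/2$ of $o$. The other component has contracted. The final state is therefore in $\operatorname{int}D$. From $0$, the stem gives $n$ moves to $o\in\operatorname{int}D$.

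*Step 4: A uniform margin.* Let $O_0=\operatorname{int}D$, and let $O_{k+1}$ be the set of points of $\Omega$ with a move into $O_k$. These sets are open. We have $D\subset O_{3n+1}$, and some closed ball $D_0$ about $0$ lies in $O_n$.

For compact $E\subset O_{k+1}$, there is a compact $E^+\subset O_k$ such that every point of $E$ has a move into $\operatorname{int}E^+$. To see this, exhaust $O_k$ by the interiors of increasing compact sets and use compactness of $E$.

Iterate this operation from $D$ and from $D_0$ until reaching $O_0\subset D$. Let $\mathcal T$ be the union of $D$, $D_0$ and the resulting sets. Then $\mathcal T\subset\Omega$ is compact, and each of its points has a move into $\operatorname{int}\mathcal T$.

Consider the largest distance from $\mathbb R^n\setminus\mathcal T$ that one move from $x$ can achieve. It is continuous and positive on $\mathcal T$, so it exceeds some $\delta>0$. Let $\pi(x)$ be the control of a maximizing move, with ties going to the plus sign. The $\delta$-ball about the next state lies in $\mathcal T$. Being connected, it lies in a single chart. ∎

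We now quantify the trade-off through the truncated fourth moment
$$\Psi(\rho)=\mathbb E\big[|w|^4\,\mathbf 1\{|w|>\rho\}\big].$$

**Theorem 4.** *Suppose Assumption 2 holds. There are $c_0>0$ and a Borel map $\pi:\mathbb R^n\to\mathbb R^m$, linear outside a compact set, such that the following hold for every noise law satisfying Assumption 1.*

*(i) Every admissible $U$ of finite cost satisfies*
$$\gamma^2(U)\gtrsim\Psi\big(c_0\sqrt{J(U)}\big).$$

*(ii) For every $\rho>0$, the stationary Markov policy $\pi_\rho(x)=\rho\,\pi(x/\rho)$ satisfies*
$$J(\pi_\rho)\lesssim\rho^2+\mathbb E|w|^2,\qquad \gamma^2(\pi_\rho)\lesssim\Psi(\rho).$$

*Consequently, for every admissible $U$ of finite cost, some $\rho$ gives both $J(\pi_\rho)\lesssim J(U)$ and $\gamma^2(\pi_\rho)\lesssim\gamma^2(U)$.*

**Remark 5.** Since $\Psi(\rho)\to0$, Slater's condition holds among Markov policies for every $\beta>0$. Zero risk is attainable at finite cost if and only if the noise is bounded.

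These policies also fit the ergodic framework of [1] when $w$ has a density bounded below on compact sets. The closed loop is then irreducible and aperiodic, compact sets are small, and $V=1+\|x\|^4$ satisfies a geometric drift inequality. The chain is thus $V$-uniformly ergodic and obeys the law of large numbers for functions dominated by $V$ [14, Chs. 16–17]. Applying this law to the conditional variances and their tail parts gives $\gamma_N^2=\gamma^2$ and the conditional Lindeberg condition. The martingale central limit theorem [15, Ch. 3] then yields $t^{-1/2}\sum_{s\le t}C_s\Rightarrow\mathcal N(0,\gamma^2)$.

*Proof of Theorem 4.* (i) Write $J=J(U)$, and note that $J\ge\mathbb E[w^\top Qw]>0$. Since $\mathbb E[q(Z_t)+s_t]=\mathbb E\,g(X_t,U_t)$,
$$\mathbb E[|Z_t|^2+s_t]\lesssim\mathbb E\,\ell(X_t,U_t).$$
Let $\tau$ be an independent uniform time in $\{1,\dots,T\}$, with $T$ large. By Markov's inequality, $|Z_\tau|^2+s_\tau\lesssim J$ with probability at least $1/2$. For a suitable $c_0$, on that event,
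$$h(Z_\tau,s_\tau;w)\ge q(w)/2\quad\text{whenever }|w|>c_0\sqrt J.$$
Now (2) gives the claim.

(ii) By homogeneity, we may dilate the objects in Lemma 3 so that $\delta\ge1$ and $\mathcal T\supset\{\|x\|\le2/(1-\theta)\}$. Extend $\pi$ by $Kx$ outside $\mathcal T$. Then $|\pi_\rho(x)-Kx|\lesssim\rho$ everywhere. Put
$$Y_t=\theta^t(\rho+|X_0|)+\sum_{j=1}^t\theta^{t-j}|w_j|\mathbf 1\{|w_j|>\rho\}.$$
Iterating (1) gives
$$|X_t|+|Z_t|+|U_t|\lesssim\rho+Y_t. \tag{4}$$
The cost bound follows from Minkowski's inequality.

Let $G(x)=g(x,\pi_\rho(x))$. We claim that $G(X_t)=G(Z_t)$ on the event $\{Y_t<\theta^k\rho\}$, for an integer $k$ that depends only on the matrices.

On this event, $t>k$ and $|w_j|\le\rho$ for $t-k\le j\le t$. Also $Y_{t-k}\le\theta^{-k}Y_t<\rho$, so $|X_{t-k}|\lesssim\rho$. If the state is in $\rho\mathcal T$ at some time in $[t-k,t-2]$, Lemma 3 keeps it there. Otherwise the feedback is linear during those times, and
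$$\|X_{t-1}\|\le\theta^{k-1}\|X_{t-k}\|+\rho/(1-\theta).$$
For large $k$, we get $X_{t-1}\in\rho\mathcal T$ in both cases. Since $|X_t-Z_t|\le\rho$, Lemma 3 proves the claim.

Off this event, (4) gives $|G(X_t)-G(Z_t)|\lesssim Y_t^2$. The variable $G(Z_t)$ is $\mathcal F_{t-1}$-measurable, and conditional expectation minimizes mean square error. Hence
$$\mathbb E\,C_t^2\le\mathbb E\,(G(X_t)-G(Z_t))^2\lesssim\mathbb E\,Y_t^4.$$
Minkowski's inequality gives $\limsup_t\mathbb E\,Y_t^4\le(1-\theta)^{-4}\Psi(\rho)$, which proves (ii).

For the last assertion, take $\rho=c_0\sqrt{J(U)}$ and use $\mathbb E|w|^2\lesssim J(U)$. ∎

## IV. The Exact Price of Vanishing Risk

For unbounded noise, Theorem 4 forces a low-risk controller to operate far above the typical noise level. At that scale the plant is nearly deterministic. We therefore compare it with *cycles*, meaning periodic solutions of $x_{t+1}=Ax_t+Bu_t$ with $r(u_t)>0$ for all $t$. Brackets $\langle\cdot\rangle$ denote the average over one period.

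### A. Tail Models

**Assumption 6.** One of the following holds.

**(P)** *Polynomial tails.* For some $\alpha>4$, the measures $\mathbb P(w/\rho\in\cdot)/\mathbb P(|w|>\rho)$ converge weakly on each set $\{|x|>a\}$, $a>0$, to a measure $\mu$ on $\mathbb R^n\setminus\{0\}$ with $\mu(\lambda E)=\lambda^{-\alpha}\mu(E)$. Moreover, $\mu$ charges every closed half-space through the origin. In this case, choose $\rho_\beta\to\infty$ and define $\phi$ by
$$\rho_\beta^4\,\mathbb P(|w|>\rho_\beta)\sim\beta,\qquad \phi(z,s)=\int h(z,s;x)_+^2\,\mu(dx).$$

**(E)** *Exponential-type tails.* The noise has a density $f_w$ with $-\log f_w(x)\sim\nu(x)^p$ as $|x|\to\infty$, for a norm $\nu$ and some $p>0$. In this case, put
$$\rho_\beta=(\log(1/\beta))^{1/p},\qquad \phi(z,s)=\begin{cases}0&\text{if }h(z,s;\cdot)\le0\text{ on }\{\nu\le1\},\\ \infty&\text{otherwise.}\end{cases}$$

Case (P) covers Student's $t$-noise, either multivariate or with independent coordinates. Case (E) covers nondegenerate Gaussian, Laplace and stretched-exponential densities of the stated form.

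Since $h(\lambda z,\lambda^2s;\lambda x)=\lambda^2h(z,s;x)$, the normalized risk is
$$\Phi_\beta(z,s):=\beta^{-1}\Phi(\rho_\beta z,\rho_\beta^2s)=\beta^{-1}\rho_\beta^4\,\mathbb E\,h(z,s;w/\rho_\beta)_+^2.$$

**Lemma 7.** *Under Assumptions 1, 2 and 6, the following hold.*

*(i) $\phi(z,0)=\infty$ for all $z$.*

*(ii) If $\beta_k\to0$ and $(z_k,s_k)\to(z,s)$, then $\liminf_k\Phi_{\beta_k}(z_k,s_k)\ge\phi(z,s)$.*

*(iii) In case (P), on $\{s>0\}$ the function $\phi$ is positive, finite and continuous, and $\Phi_\beta\to\phi$. Also $\phi(\lambda z,\lambda^2s)=\lambda^{4-\alpha}\phi(z,s)$.*

*(iv) In case (E), suppose $\phi(z,s)=0$ and $\lambda>1$. Then $\phi$ vanishes near $(\lambda z,\lambda^2s)$, and $\Phi_\beta(\lambda z,\lambda^2s)\to0$.*

*Proof.* Consider (P). On $\{x:z^\top Q^cx\ge0\}$ we have $h(z,0;x)\ge q(x)$. By homogeneity, the $\mu$-integral of $|x|^4$ over this set is a positive multiple of $\int_0^\infty a^{3-\alpha}da=\infty$. This proves (i).

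For (ii), multiply $h_+^2$ by a continuous cutoff with compact support in $\mathbb R^n\setminus\{0\}$. Pass to the limit, and then let the cutoff increase to $1$.

For $s>0$, the function $h_+^2$ vanishes near $x=0$ and is $O(|x|^4)$, locally uniformly in $(z,s)$. It is positive for large $|x|$. Karamata's theorem [16] gives
$$\Psi(a\rho_\beta)/\beta\to\frac{\alpha}{\alpha-4}\,a^{4-\alpha}\qquad(a>0). \tag{5}$$
This supplies uniform integrability at infinity, so $\Phi_\beta\to\phi$. The rest of (iii) follows from dominated convergence and homogeneity.

Consider (E). Part (i) follows from $h(z,0;x)+h(z,0;-x)=2q(x)$.

If $\phi(z,s)=\infty$, then $h(z,s;\cdot)$ is positive on a closed ball contained in $\{0<\nu\le a\}$ for some $a<1$. The variable $w/\rho_\beta$ lies in that ball with probability at least $\beta^{a^p+o(1)}$. This proves (ii).

In (iv), the strictly convex function $h(\lambda z,\lambda^2s;\cdot)$ is nonpositive on $\{\nu\le\lambda\}$. It is therefore negative on the compact set $\{\nu\le1\}$, and stays so under small perturbations. Finally,
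$$\Phi_\beta(\lambda z,\lambda^2s)=O\big(\beta^{-1}\mathbb E[|w|^4\mathbf 1\{\nu(w)>\lambda\rho_\beta\}]\big)\le\beta^{\lambda^p-1+o(1)}.\qquad∎$$

### B. Tracking a Cycle

The next lemma shows that the bound (2) is nearly attainable along any large cycle. It needs no tail model. The difficulty is to recover from a disturbance without losing the reserve. The controller does this by moving to an enlarged copy of the cycle and then shrinking it slowly.

**Lemma 8.** *Suppose Assumptions 1 and 2 hold. Fix a cycle $(\bar x_t,\bar u_t)$ and $\underline\lambda>1$. There are admissible inputs $U^\rho$ such that, as $\rho\to\infty$,*
$$J(U^\rho)\le(\underline\lambda^2+o(1))\,\rho^2\langle\ell(\bar x,\bar u)\rangle,\qquad \gamma^2(U^\rho)\le(\underline\lambda^2+o(1))\,\big\langle\Phi(\rho\bar x,\rho^2r(\bar u))\big\rangle .$$

*Proof.* In this proof, all states, inputs and noises of (1) are divided by $\rho\ge1$. Thus $w_t\to0$ in $L^4$ as $\rho\to\infty$.

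*Step 1: The input.* Given $v\in\mathbb R^m$ and $a\ge0$, rescale the orthogonal component of $v$ in the range of $R^c$ to obtain a vector $u(v,a)$ with $r(u(v,a))=a$. Use a fixed direction if that component vanishes. Then
$$|u(v,a)-v|^2\lesssim\big(\sqrt a-\sqrt{r(v)}\big)^2\le|a-r(v)|.$$

We will choose constants $\varepsilon$ and $M$, and an $\mathcal F_{t-1}$-measurable scale $\lambda_t\in[\underline\lambda,M]$. Set $U_0=0$. For $t\ge1$, set
$$e_t=Z_t-\lambda_t\bar x_t,\qquad v_t=\lambda_t\bar u_t+Ke_t,\qquad \hat s_t=r(v_t)+\varepsilon\|e_t\|^2,$$
$$U_t=u\big(v_t,\,(-h(Z_t,\hat s_t;w_t))_+\big).$$
This input is $\mathcal F_t$-measurable, because $w_t=X_t-Z_t$. It satisfies
$$g(X_t,U_t)=q(Z_t)+\hat s_t+h(Z_t,\hat s_t;w_t)_+, \tag{6}$$
$$|U_t-v_t|\lesssim\sqrt\varepsilon\,\|e_t\|+|w_t|+\sqrt{|Z_t||w_t|}. \tag{7}$$
The dynamics give
$$Z_{t+1}-\lambda_t\bar x_{t+1}=A_Ke_t+Aw_t+B(U_t-v_t).$$
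In (7), use $|Z_t|\le|e_t|+M|\bar x_t|$ and $\sqrt{|e_t||w_t|}\le\sqrt\varepsilon|e_t|+|w_t|/\sqrt\varepsilon$. We can then fix $\varepsilon>0$ and $\theta_1\in(0,1)$, independently of $M$, so that
$$\|Z_{t+1}-\lambda_t\bar x_{t+1}\|\le\theta_1\|e_t\|+\xi_t,\qquad \xi_t=c_M\big(|w_t|+|w_t|^{1/2}\big). \tag{8}$$
The constant $c_M$ depends on $M$ and the cycle, but not on $\rho$.

*Step 2: The scale.* We will maintain
$$\hat s_t\ge\lambda_tr(\bar u_t)+\frac{q(e_t)}{\lambda_t-1}. \tag{9}$$
By completing the square, (9) implies that, for every $x$,
$$\lambda_th(\bar x_t,r(\bar u_t);x)-h(Z_t,\hat s_t;x)=(\lambda_t-1)q(x)-2e_t^\top Q^cx+\hat s_t-\lambda_tr(\bar u_t)\ge0. \tag{10}$$

Since $\lambda_t^2r(\bar u_t)\le2r(v_t)+2r(Ke_t)$, we have $\lambda_t^2r(\bar u_t)+q(e_t)\le c_1\hat s_t$, with $c_1$ independent of $M$. Fix $M>\max(\underline\lambda,1+c_1)$. Then (9) holds whenever $\lambda_t=M$, whatever $e_t$ is.

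At $e_t=0$, inequality (9) is strict for every scale in $[\underline\lambda,M]$ and every phase of the cycle. By compactness, there is $\eta>0$ such that it holds whenever $\|e_t\|\le\eta$.

Choose $\Delta>0$ with $\Delta\max_t\|\bar x_t\|\le(1-\theta_1)\eta/2$. Start from $\lambda_1=M$. Set $\lambda_{t+1}=\max(\lambda_t-\Delta,\underline\lambda)$ if this choice gives $\|e_{t+1}\|\le\eta$, and set $\lambda_{t+1}=M$ otherwise. Then (9) always holds.

*Step 3: Convergence.* By (8),
$$\|e_{t+1}\|\le\theta_1\|e_t\|+\xi_t+M\max_j\|\bar x_j\|.$$
Thus $e_t$ is bounded in $L^4$, uniformly in $t$ and $\rho$. In particular, the input is admissible.

Fix $L>0$ and $0<\iota\le(1-\theta_1)\eta/2$. Suppose that $\|e_t\|\le L$ and that $\xi_j\le\iota$ for $t\le j<t+T$. While two consecutive errors exceed $\eta$, both scales equal $M$, and (8) lowers the error by at least $(1-\theta_1)\eta/2$. Once the error is at most $\eta$, every proposed scale is accepted, because
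$$\theta_1\eta+\iota+\Delta\max_j\|\bar x_j\|\le\eta.$$
The scale then reaches $\underline\lambda$ within $\lceil M/\Delta\rceil$ steps. After that, $\|e_{j+1}\|\le\theta_1\|e_j\|+\iota$. Hence, for some $T=T(L,\iota)$,
$$\lambda_{t+T}=\underline\lambda,\qquad \|e_{t+T}\|\le2\iota/(1-\theta_1).$$

The supposition fails with probability at most $O(L^{-4})+T\,\mathbb P(\xi_1>\iota)$. The last term tends to zero as $\rho\to\infty$. Together with the $L^4$ bound, this gives
$$\lim_{\rho\to\infty}\limsup_{t\to\infty}\mathbb E\big[|\lambda_t-\underline\lambda|+\|e_t\|^2\big]=0.$$
By (7), the difference $(X_t,U_t)-\underline\lambda(\bar x_t,\bar u_t)$ tends to zero in $L^2$ in the same sense. This gives the cost bound.

Finally, (6), (10) and the independence of $w_t$ from $\mathcal F_{t-1}$ give
$$\mathbb E\,C_t^2\le\mathbb E[\lambda_t^2]\;\mathbb E\,h(\bar x_t,r(\bar u_t);w_t)_+^2.$$
Averaging in time and undoing the scaling proves the risk bound. ∎

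### C. Sharp Asymptotics

Define the value of the noise-free problem
$$\kappa=\inf\big\{\langle\ell(x,u)\rangle:\ (x_t,u_t)\text{ is a cycle with }\langle\phi(x,r(u))\rangle\le1\big\}. \tag{11}$$

**Theorem 9.** *Under Assumptions 1, 2 and 6, we have $0<\kappa<\infty$ and*
$$J^*(\beta)=(\kappa+o(1))\,\rho_\beta^2,\qquad J^*_{\rm M}(\beta)=\Theta(\rho_\beta^2)\qquad\text{as }\beta\to0.$$

**Remark 10.** For the Student's $t$-noise with five degrees of freedom used in [1], the cost grows as $\beta^{-2}$.

If $B$ has full column rank, a fixed fraction of this cost must be state energy. Indeed, $|U_t|\lesssim|Z_{t+1}|+|X_t|$ and $\mathbb E|Z_{t+1}|^2\le\mathbb E|X_{t+1}|^2$. A very small ergodic-risk then forces the state to be large in mean square.

*Proof of Theorem 9.* The ratio $\Psi(a\rho_\beta)/\beta$ is eventually as small as we wish if $a$ is large, and as large as we wish if $a$ is small. This follows from (5) in case (P), and from the density asymptotics in case (E). Theorem 4 therefore shows that $J^*$ and $J^*_{\rm M}$ are both $\Theta(\rho_\beta^2)$. In particular,
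$$\kappa':=\liminf_{\beta\to0}J^*(\beta)/\rho_\beta^2\in(0,\infty).$$

*Step 1: A noise-free limit.* Take $\beta_k\to0$ and write $\rho_k=\rho_{\beta_k}$. Choose inputs with risk at most $\beta_k$ and costs $J_k$ such that $J_k/\rho_k^2\to\kappa'$. Choose $T_k\ge k$ so large that, for an independent uniform time $\tau\in\{1,\dots,T_k\}$,
$$\mathbb E\,\ell(X_\tau,U_\tau)\le J_k+1,\qquad \mathbb E\,C_\tau^2\le(1+1/k)\beta_k.$$
Along a subsequence, $(X_\tau,U_\tau)/\rho_k$ converges in law to a pair $(x,u)$ with $\mathbb E\,\ell(x,u)\le\kappa'$. Since
$$Z_\tau=X_\tau-w_\tau,\qquad s_\tau=r(U_\tau)+q(X_\tau)-q(Z_\tau)-C_\tau,$$
the pair $(Z_\tau/\rho_k,s_\tau/\rho_k^2)$ converges in law to $(x,r(u))$. By (2), Skorokhod's representation, Fatou's lemma and Lemma 7(ii),
$$\mathbb E\,\phi(x,r(u))\le1.$$
Lemma 7(i) now gives $r(u)>0$ almost surely.

The laws of $X_\tau$ and $X_{\tau+1}$ differ by at most $1/T_k$ in total variation. Hence $Ax+Bu$ has the same law as $x$.

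*Step 2: Closing an orbit.* Start from $(x_0,u_0)=(x,u)$. Put $x_{t+1}=Ax_t+Bu_t$, and draw $u_{t+1}$ from the conditional law of $u$ given $x=x_{t+1}$. This process is stationary. Its unreachable component tends to zero, so by stationarity $x_t\in\mathcal V$ almost surely.

By Birkhoff's theorem, the time averages of $\ell(x_t,u_t)$ and $\phi(x_t,r(u_t))$ converge almost surely. Their limits $\hat\ell$ and $\hat\phi$ satisfy $\mathbb E\hat\ell\le\kappa'$ and $\mathbb E\hat\phi\le1$. By Poincaré recurrence, almost surely $x_{t_i}\to x_0$ along some sequence $t_i\to\infty$.

Fix such a sample path. Replace $x_0$ by $x_{t_i}$. Using reachability, change $u_0,\dots,u_{n-1}$ by $O(|x_{t_i}-x_0|)$ so that $x_n$ is unchanged. For large $i$, this produces a cycle of period $t_i$. It differs from the sample path only in its first $n$ pairs, and there by $o(1)$. Its average cost therefore tends to $\hat\ell$.

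In case (E), $\phi$ vanishes along almost every sample path. Fix $\lambda>1$. By Lemma 7(iv), these cycles multiplied by $\lambda$ are feasible in (11) for large $i$. Hence $\kappa\le\hat\ell$ almost surely, and so $\kappa\le\kappa'$.

In case (P), the cycle averages of $\phi$ tend to $\hat\phi$ by continuity. Multiplying any cycle by $\langle\phi\rangle^{1/(\alpha-4)}$ makes it feasible. Hence $\kappa\le\hat\ell\,\hat\phi^{\,2/(\alpha-4)}$ almost surely. With $b=(\alpha-4)/(\alpha-2)$, Hölder's inequality gives
$$\kappa^b\le\mathbb E\big[\hat\ell^{\,b}\hat\phi^{\,1-b}\big]\le(\kappa')^b.$$
So $\kappa\le\kappa'<\infty$ in both cases.

*Step 3: Attainment.* Take a feasible cycle and multiply it by $\lambda>1$. By Lemma 7(iii) or (iv), the enlarged cycle satisfies $a:=\lim_{\beta\to0}\langle\Phi_\beta\rangle<1$. Choose $\underline\lambda\in(1,\lambda)$ with $\underline\lambda^2a<1$, and apply Lemma 8 to the enlarged cycle with $\rho=\rho_\beta$.

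For small $\beta$, the risk is at most $\beta$. The cost is at most $\lambda^4\rho_\beta^2$ times the average cost of the original cycle. Letting $\lambda\downarrow1$ and optimizing over cycles gives
$$\limsup_{\beta\to0}J^*(\beta)/\rho_\beta^2\le\kappa\le\kappa'.$$
Thus the limit exists and equals $\kappa=\kappa'>0$. ∎

### D. Examples

Take $Q=Q^c=I$ and $R=R^c=I$, the weights in the simulation of [1]. Put
$$\chi=\frac{\min_{|u|=1}|Bu|}{1+\|A\|_2}.$$
Every cycle satisfies $|Bu_t|\le|x_{t+1}|+\|A\|_2|x_t|$. Hence
$$\langle|x|\rangle\ge\chi\langle|u|\rangle,\qquad \langle|x|^2\rangle\ge\chi^2\langle|u|^2\rangle. \tag{12}$$

**Theorem 11.** *Suppose Assumptions 1 and 2 hold with these weights.*

*(i) If $w\sim\mathcal N(0,\sigma^2I)$ and $\chi\le4/3$, then*
$$\lim_{\beta\to0}\frac{J^*(\beta)}{\log(1/\beta)}\ge2\sigma^2(1+\chi^2)\Big(\chi+\sqrt{1+\chi^2}\Big)^2.$$
*Equality holds if $\ker B\ne\{0\}$, or if $A$ is symmetric and $B=bI$. The latter case includes scalar plants.*

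*(ii) In case (P) with symmetric $\mu$,*
$$\kappa\ge(1+\chi^2)\left(\frac{8}{(\alpha-2)(\alpha-4)}\right)^{2/(\alpha-4)},$$
*with equality if $\ker B\ne\{0\}$.*

*Proof.* (i) By scaling, assume $2\sigma^2=1$. The constraint in (11) becomes $|u_t|\ge y_t:=\sqrt{1+2|x_t|}$. Hence $\ell(x_t,u_t)\ge(y_t^2+1)^2/4$, and (12) gives $\langle y^2-1-2\chi y\rangle\ge0$.

Let $y_*=\chi+\sqrt{1+\chi^2}\le3$. Using $2\chi y_*=y_*^2-1$, direct expansion shows that
$$\tfrac14(y^2+1)^2-y_*^2(y^2-1-2\chi y)=\tfrac14(y_*^2+1)^2+\tfrac14(y-y_*)^2(y^2+2yy_*-y_*^2+2).$$
For $y\ge1$, the last factor is at least $(3-y_*)(1+y_*)\ge0$. Averaging yields
$$\kappa\ge\tfrac14(y_*^2+1)^2=(1+\chi^2)y_*^2.$$

If $\ker B\ne\{0\}$, equality is attained by $x_t=0$ and a unit input in $\ker B$. In the symmetric case, take a unit eigenvector $e$ of $A$ with eigenvalue $\varsigma\|A\|_2$, where $\varsigma=\pm1$. The cycle $x_t=(-\varsigma)^t\chi y_*e$ has $|u_t|=y_*$. It is feasible and attains the bound.

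(ii) The function $\phi(\cdot,s)$ is convex and even. Therefore $\phi(x,s)\ge\phi(0,s)=c_\alpha s^{2-\alpha/2}$, where
$$c_\alpha=\int_1^\infty(a^2-1)^2\,\alpha a^{-\alpha-1}da=\frac8{(\alpha-2)(\alpha-4)}.$$
By Jensen's inequality, every feasible cycle has $\langle|u|^2\rangle\ge c_\alpha^{2/(\alpha-4)}$. Now apply (12). If $\ker B\neq\{0\}$, equality is attained by $x_t=0$ and a constant input in $\ker B$ with this squared norm. ∎

For example, consider the integrator $X_{t+1}=X_t+U_t+w_{t+1}$ with standard Gaussian noise. Here $\chi=1/2$, so
$$J^*(\beta)\sim\tfrac54(3+\sqrt5)\log(1/\beta).$$
This cost is approached by controllers that keep the state in a period-two oscillation with amplitude of order $\sqrt{\log(1/\beta)}$.

## V. Conclusions

Once the risk functional depends on the input, every positive ergodic-risk budget can be met by a stationary Markov policy. The truncated fourth moment of the noise determines the trade-off up to constants. For the two tail classes considered, a noise-free periodic problem determines the exact asymptotic price. The resulting controllers buy predictability by spending input energy, so a designer should read a small input-dependent risk together with the cost it carries.

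Two questions remain open. The constant $\kappa$ is approached here by policies with memory, while for Markov policies we have determined only the order. We also have no efficient method for evaluating (11) for a general plant.

## References

[1] S. Talebi and N. Li, "Ergodic-risk constrained policy optimization: The linear quadratic case," arXiv:2503.05878, 2025.

[2] S. Talebi and N. Li, "Uniform ergodicity and ergodic-risk constrained policy optimization," preprint, 2024.

[3] A. Tsiamis, D. S. Kalogerias, L. F. O. Chamon, A. Ribeiro, and G. J. Pappas, "Risk-constrained linear-quadratic regulators," in *59th IEEE Conference on Decision and Control*, pp. 3040–3047, 2020.

[4] A. Tsiamis, D. S. Kalogerias, A. Ribeiro, and G. J. Pappas, "Linear quadratic control with risk constraints," arXiv:2112.07564, 2021.

[5] F. Zhao, K. You, and T. Başar, "Infinite-horizon risk-constrained linear quadratic regulator with average cost," in *60th IEEE Conference on Decision and Control*, 2021.

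[6] C. Wei, K. F. Li, D. Kalogerias, and M. P. Chapman, "Risk-aware LQR with temporally coupled states," arXiv:2603.23737, 2026.

[7] S. Mannor and J. N. Tsitsiklis, "Mean-variance optimization in Markov decision processes," in *International Conference on Machine Learning*, 2011.

[8] F. Maccheroni, M. Marinacci, A. Rustichini, and M. Taboga, "Portfolio selection with monotone mean-variance preferences," *Mathematical Finance*, vol. 19, 2009.

[9] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM Journal on Control*, vol. 6, 1968.

[10] P. A. Ostrand, "Dimension of metric spaces and Hilbert's problem 13," *Bulletin of the American Mathematical Society*, vol. 71, 1965.

[11] V. S. Borkar, "A convex analytic approach to Markov decision processes," *Probability Theory and Related Fields*, vol. 78, 1988.

[12] R. Mañé, "Generic properties and problems of minimizing measures of Lagrangian systems," *Nonlinearity*, vol. 9, 1996.

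[13] G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans, "Feedback control under data rate constraints: An overview," *Proceedings of the IEEE*, vol. 95, 2007.

[14] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. Cambridge University Press, 2009.

[15] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[16] S. I. Resnick, *Heavy-Tail Phenomena: Probabilistic and Statistical Modeling*. Springer, 2007.
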